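# An optimal feasible conditional gradient method for conic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy method of Dvurechensky, Iommazzo, Shtern and Staudigl keeps all its conditional gradient iterates feasible, and its complexity bound is of order $\nu/\varepsilon^2$, where $\nu$ is the barrier parameter of the cone. We ask how many steps feasibility really requires. For cones of dimension $d$ and normalized data, the worst-case answer is $\Theta(\min\{\nu/\varepsilon^2,\sqrt{\nu d}/\varepsilon\})$. A randomized method attains this bound in oracle calls, up to logarithmic factors, without storing past oracle answers. For packing semidefinite programs with $m$ constraints it makes $\tilde O(m/\varepsilon)$ calls. The lower bound holds for orthants, products of second-order cones and the semidefinite cone, even for methods that know the instance in advance.

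## 1 Introduction

Consider the convex problem

$$\mathrm{Opt}=\min\{g(x): x\in\mathsf X,\ \mathcal P(x)\in\mathsf K\}.\tag{P}$$

Here $\mathcal P$ is affine, $\mathsf K$ is a cone of dimension $d$ with a barrier of parameter $\nu$, and $\mathsf X$ is accessed through a linear minimization oracle (LMO). The method of Dvurechensky, Iommazzo, Shtern and Staudigl [1] takes steps

$$x^k=x^{k-1}+\alpha_k(s^k-x^{k-1}),\qquad \alpha_k\in[0,1],\qquad \mathcal P(x^k)\in\mathsf K,\tag{1.1}$$

towards oracle answers $s^k$. We call such a sequence a *feasible walk*. It can be interrupted at any time, and each answer can be discarded after use. How long must a feasible walk be to reach an $\varepsilon$-solution, and can one of that length be found with an LMO?

Let $x^0$ be strictly feasible, and choose $\Omega>0$ and $\rho\ge1$ such that

$$g(x^0)-g(s)\le\Omega,\qquad \rho\mathcal P(x^0)-\mathcal P(s)\in\mathsf K\qquad\forall s\in\mathsf X.\tag{1.2}$$

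The second condition limits how much slack a point can have. It does not limit how badly a point can violate the constraints. The answer to both questions is governed by

$$\Lambda:=\min\Big\{\frac{\nu}{\eta^2},\ \frac{\sqrt{\nu d}}{\eta}\Big\},\qquad \eta:=\frac{\varepsilon}{\rho\Omega}.$$

**Example 1.1 (Packing SDP).** Let $\mathsf X=\{X\succeq0:\operatorname{tr}X\le c\}$, with constraints $\langle A_i,X\rangle\le b_i$ for $i\le m$, where $A_i\succeq0$ and $b_i>0$. Starting from $x^0=0$ gives $\rho=1$, however the data are scaled, and $\Lambda=m\Omega/\varepsilon$. All three test problems of [1] have this form.

**Our approach.** We depart from [1] in three ways. The oracle is queried at the time integral of the barrier gradient. A step passes the line-search minimizer and continues until the barrier potential returns to its previous value. Finally, steps occur at random times. Conservation of the potential yields feasibility, and a volume argument shows that the process must finish quickly.

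**Comparison to the literature.** The bounds for the homotopy method [1], CGAL [3] and price-directive decomposition [4] all grow like $\varepsilon^{-2}$. Cutting-plane methods [5, 6] need only $O(\log(1/\varepsilon))$ calls in fixed dimension, but they store answers and recombine them, so they do not follow (1.1). The recent $\tilde O(1/T)$ rate for Euclidean-Lipschitz minimization over the $\ell_1$-ball [7] does not address feasible walks either. Lower bounds such as [8], and conic sparsification results [9, 10], concern the number of atoms in the final point. A walk must control every partial sum, as in the Steinitz lemma [19].

Several ingredients are borrowed. The random dynamics adapt the bouncy particle sampler [11, 12], simulated by thinning [13]. The potential is that of Grigoriadis and Khachiyan [4], and the local-norm estimate follows Zhao and Freund [2]. The semidefinite lower bound uses a trace-norm argument from learning theory [16]. Appendix A uses two-sided barriers as in [10], weighted as in the hybrid barrier of [20].

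**Main Results.**

- We give a method of the form (1.1) that reaches an $\varepsilon$-solution with $\tilde O(\Lambda)$ expected LMO calls (Theorem 3.3).
- Some instances require $c\Lambda$ steps from every feasible walk (Theorem 4.1).
- For affine $g$, a feasible walk of length $O(\Lambda)$ always exists (Theorem 4.2).

| Constraint | Order stated in [1], for $\rho=1$ | Optimal order |
|---|---|---|
| $m$ linear inequalities | $m/\eta^2$ | $m/\eta$ |
| second-order cone in $\mathbb R^d$ | $1/\eta^2$ | $\min\{1/\eta^2,\sqrt d/\eta\}$ |
| $n\times n$ matrix inequality | $n/\eta^2$ | $\min\{n/\eta^2,n^{3/2}/\eta\}$ |

The lower bound also shows that the estimate of [1] needs a dependence on $\rho$ in general (Remark 4.3).

**Organization of the paper.** Section 2 fixes notation, Section 3 describes the method, and Section 4 states the optimality results. The proofs follow in Section 5 and Appendix A.

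## 2 Notation and Preliminaries

All spaces are Euclidean and finite-dimensional. Constants in $O(\cdot)$ are absolute, and $a_\pm=\max\{\pm a,0\}$.

### 2.1 Self-Concordant Functions

Let $\mathsf C$ be a closed convex pointed cone with nonempty interior, order $\preceq$ and dual cone $\mathsf C^*$. Let $F$ be a $\vartheta$-canonical barrier for $\mathsf C$, that is, a self-concordant barrier with $F(tS)=F(S)-\vartheta\log t$. Write $\|h\|_S=F''(S)[h,h]^{1/2}$, with dual norm $\|\cdot\|_S^*$. The following facts hold for $S\in\operatorname{int}\mathsf C$ and $v\in\mathsf C$ [14, Ch. 5; 15, Ch. 2]:

$$-F'(S)\in\operatorname{int}\mathsf C^*,\qquad\langle -F'(S),S\rangle=\vartheta,\qquad\|v\|_S\le\langle-F'(S),v\rangle,\tag{2.1}$$

$$\|h\|_S\le1\ \Longrightarrow\ S+h\in\mathsf C,\tag{2.2}$$

$$\|h\|_S\le\tfrac12\ \Longrightarrow\ F(S+h)\le F(S)+\langle F'(S),h\rangle+\|h\|_S^2.\tag{2.3}$$

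In particular, $F$ is nonincreasing for $\preceq$, and $\|y\|_S^*\le\langle y,S\rangle$ for $y\in\mathsf C^*$.

Fix $\mathbf e\in\operatorname{int}\mathsf C$ and define

$$\psi(Y)=\min_{a\in\mathbb R}\Big\{a+\frac{F(Y+a\mathbf e)-F(\mathbf e)}{\vartheta}\Big\},\qquad z(Y)=-\frac{F'(Y+a(Y)\mathbf e)}{\vartheta},$$

where $a(Y)$ is the minimizer.

**Lemma 2.1.**

(a) *$\psi$ is finite, convex, continuously differentiable and nonincreasing. Moreover $\nabla\psi=-z$, $z(Y)\in\operatorname{int}\mathsf C^*$, $\langle z(Y),\mathbf e\rangle=1$, $\psi(0)=1$ and $\psi(Y+c\mathbf e)=\psi(Y)-c$.*

(b) *If $\psi(Y)\le2$ and $Y\preceq M\mathbf e$ with $M\ge1$, then $Y\succeq-(5+2\log M)\mathbf e$.*

(c) *Let $v\preceq p\mathbf e$ with $p\ge0$, and put $\sigma=2p-\langle z(Y),v\rangle\ge p$. If $\vartheta\sigma|w|\le1/2$, then*

$$\psi(Y+wv)\le\psi(Y)-w\langle z(Y),v\rangle+\vartheta\sigma^2w^2.$$

*Proof.* (a) The function being minimized is strictly convex in $a$ and tends to infinity at both ends of its domain. Its optimality condition is $\langle z,\mathbf e\rangle=1$. The implicit function theorem gives differentiability, and the remaining claims follow from the definition.

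(b) Let $a=a(Y)$. Then $Y\succeq-a\mathbf e$, so we may assume $a>0$. Monotonicity gives $F(Y+a\mathbf e)\ge F(\mathbf e)-\vartheta\log(M+a)$. Hence $a\le2+\log(M+a)\le 2+\log M+(1+a)/2$.

(c) With $S=Y+a(Y)\mathbf e$, (2.1) gives $\|v\|_S\le\|p\mathbf e\|_S+\|p\mathbf e-v\|_S\le\vartheta\sigma$. Apply (2.3) with $a$ held fixed. ∎

### 2.2 The Optimization Problem

**Assumption 1.** $\mathsf X$ is compact and convex, and $g$ is convex and continuous on $\mathsf X$. The cone $\mathsf K\subset\mathbb R^d$ is closed, convex and pointed, has nonempty interior, and has a $\nu$-canonical barrier $f$.

**Assumption 2.** We know $x^0\in\mathsf X$ with $\mathcal P(x^0)\in\operatorname{int}\mathsf K$, and numbers $\Omega,\rho$ satisfying (1.2).

**Assumption 3.** The LMO is a Borel map sending $c$ to a minimizer of $\langle c,s\rangle+g(s)$ over $\mathsf X$.

An *$\varepsilon$-solution* is a feasible point with $g(x)\le\mathrm{Opt}+\varepsilon$. We take $\varepsilon\le\Omega$. As with exact line search, scalar equations involving only the barrier are solved exactly.

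Outside Appendix A, we apply Section 2.1 to

$$\mathsf C=\mathsf K\times\mathbb R_+,\qquad F(u,u_0)=f(u)-\log u_0,\qquad \mathbf e=(\mathcal P(x^0),1).$$

The parameter is then $\vartheta=\nu+1$, and the dimension is $D=d+1$.

## 3 Algorithm

### 3.1 The Inner Solver

Fix a level $\lambda\le g(x^0)$ and a tolerance $\delta\in(0,1]$. Set $R=2\rho$, $\ell=\log(4\rho/\delta)$, $\bar W=12\ell/\delta$, and

$$q(s)=\Big(\mathcal P(s),\frac{\lambda-g(s)}\Omega\Big)+\delta\mathbf e,\qquad U(y)=\max_{s\in\mathsf X}\langle y,q(s)\rangle.$$

By (1.2), $q(s)\preceq R\mathbf e$. If $y\in\operatorname{int}\mathsf C^*$, its last coordinate is positive, so one LMO call gives a maximizer $s_y$. The vector $q_y=q(s_y)$ is a subgradient of the finite convex function $U$ at $y$. Define the *rate* and the *chord length* by

$$r(y,Y)=\langle z(Y),q_y\rangle_+\le R,\qquad w(Y,q)=\sup\{w\ge0:\psi(Y+wq)\le\psi(Y)\}.$$

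**Algorithm 1: $\mathtt{Walk}(\lambda,\delta)$.**

1. Draw $Y$ uniformly from $\{\|Y\|_{\mathbf e}<1\}$. Independently, draw $y$ uniformly from $\{\|y-z(0)/R\|^*_{\mathbf e}<1/(\vartheta R)\}$. Set $W=0$ and the time $t=0$.
2. *Flight.* Let time run, moving $y$ with velocity $z(Y)$. Go to 3 when $t$ reaches the next multiple of $1/\delta$, or to 4 if a Poisson clock of intensity $r(y,Y)$ rings first.
3. *Checkpoint.* If $U(y)<\delta\langle y,\mathbf e\rangle$, stop and report **low**. Otherwise go to 2.
4. *Bounce.* Let $w=\min\{w(Y,q_y),\bar W-W\}$. Set $Y\leftarrow Y+wq_y$ and $W\leftarrow W+w$, and emit the pair $(w/\bar W,s_y)$. If $W=\bar W$, stop and report **complete**. Otherwise go to 2.

By (2.1), the initial point $y_0$ lies in $\operatorname{int}\mathsf C^*$, and therefore so do all later ones. Moreover,

$$\langle y_0,\mathbf e\rangle\le2/R\le1,\qquad U(y_0)\le2,\qquad\langle y_t,\mathbf e\rangle=\langle y_0,\mathbf e\rangle+t.\tag{3.1}$$

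Flights can be simulated exactly. Let $H\le1/\delta$ be the time left until the next checkpoint. The function $r(u)=r(y+uz(Y),Y)$ is nondecreasing, because $\partial U$ is monotone. Each evaluation costs one LMO call.

**Algorithm 2: Flight.** Set $u=0$ and $h=1/\delta$. While $u<H$, perform the following pass.

1. Evaluate $\bar r=r(u+h)$. If $h\bar r>1$, halve $h$ and end the pass.
2. Draw $\xi$ exponentially with rate $\bar r$, where $\xi=\infty$ if $\bar r=0$. Set $u\leftarrow u+\min\{\xi,h\}$.
3. If $\xi<h$ and $u<H$, then with probability $r(u)/\bar r$ stop and report a ring at $u$.

If the loop ends without a ring, the flight ends at $H$. Since $\bar r$ bounds $r$ on $[u,u+h]$, this is Poisson thinning [13].

**Proposition 3.1.** *The pairs $(u_j,s_j)$ emitted by $\mathtt{Walk}(\lambda,\delta)$ satisfy, for every $k$,*

$$\sum_{j\le k}u_j\le1,\qquad\sum_{j\le k}u_j\mathcal P(s_j)\succeq-2\delta\mathcal P(x^0),\qquad\sum_{j\le k}u_j(g(s_j)-\lambda)\le2\delta\Omega.$$

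*The report **complete** implies $\sum_ju_j=1$. The report **low** implies $\lambda<\mathrm{Opt}$.*

**Proposition 3.2.** *The expected number of LMO calls made by $\mathtt{Walk}(\lambda,\delta)$ is*

$$O\Big(\min\Big\{\frac{\nu\rho^2}{\delta^2},\frac{\rho\sqrt{\nu d}}\delta\Big\}\log^2\frac{2\nu d\rho}\delta\Big).$$

### 3.2 Updating the Level

Put $I=\lceil\log_{4/3}(3\Omega/\varepsilon)\rceil$ and

$$\Delta_i=(3/4)^i\Omega,\qquad\delta_i=\frac{\Delta_i}{16\Omega},\qquad\kappa_i=\frac{2^{i-I}}{8\delta_i}.$$

**Algorithm 3: Outer loop.** Set $x=x^0$, $\mu=1$ and $b_0=g(x^0)-\Omega$. For $i=0,\dots,I$:

1. Set $\lambda_i=b_i+\Delta_i/2$ if $i<I$, and $\lambda_I=b_I+\Delta_I$.
2. Run $\mathtt{Walk}(\lambda_i,\delta_i)$. Whenever it emits $(u,s)$, set $\mu\leftarrow\mu+\kappa_iu$ and then $x\leftarrow x+\frac{\kappa_iu}{\mu}(s-x)$.
3. Set $b_{i+1}=b_i$ after **complete**, and $b_{i+1}=b_i+\Delta_i/4$ after **low**.

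**Theorem 3.3.** *All iterates of Algorithm 3 are strictly feasible. With probability one it terminates at an $\varepsilon$-solution, and its expected number of LMO calls is $O(\Lambda\log^2(2\nu d/\eta))$.*

Every step moves towards the most recent oracle answer. The state consists of $x$, that answer, and $O(d)$ numbers. The Hessian of the barrier is used only at $\mathbf e$, for the initial draws. For linear inequalities it is diagonal.

## 4 Optimality

In this section the points $s^k$ in (1.1) may be any extreme points of $\mathsf X$, chosen with full knowledge of the instance.

**Theorem 4.1.** *There are absolute constants $c,\eta_0>0$ with the following property. Let $\mathsf K$ be either*

(i) *a product of $k$ second-order cones in $\mathbb R^{1+n}$, with $kn\ge2$ and $\nu=2k$, or*

(ii) *the semidefinite cone $\mathbb S^n_+$, with $n\ge6$ and $\nu=n$.*

*For all $\rho\ge1$ and $0<\varepsilon\le\eta_0\Omega$, there is an instance satisfying (1.2), with $g$ linear and $\mathsf X$ a simplex, on which every feasible walk from $x^0$ to an $\varepsilon$-solution has at least $c\Lambda$ steps.*

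For $n=1$, the cone in (i) is isomorphic to the orthant $\mathbb R_+^{2k}$.

**Theorem 4.2.** *Under Assumptions 1 and 2, if $g$ is affine, then some feasible walk from $x^0$ reaches an $\varepsilon$-solution in $O(\Lambda)$ steps.*

**Remark 4.3.** The bound in [1, Theorem 3.3] does not involve $\rho$. In our instances of type (i), the feasible values of $\mathcal P$ lie in a bounded set independent of $\rho$, so the start-up term in its proof is also bounded independently of $\rho$. Letting $\rho\to\infty$ in Theorem 4.1 shows that the bound cannot hold in full generality. The gap is in [1, Lemma 5.1], which is adapted from a setting [2] where all of $\mathsf X$ is mapped into the cone. For $\rho=1$, Theorem 3.3 recovers the stated order.

## 5 Complexity Analysis

### 5.1 Analysis of procedure $\mathtt{Walk}(\lambda,\delta)$

#### 5.1.1 Proof of Proposition 3.1

By (2.2), $-\mathbf e\preceq Y_0\preceq\mathbf e$, so $\psi(Y_0)\le\psi(-\mathbf e)=2$. No bounce increases $\psi$. Also $Y\preceq M\mathbf e$ throughout, where $M=1+R\bar W=1+6\ell e^\ell$.

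Since $\ell\ge1$, we have $\log M\le2\ell+1$, and so $6+2\log M\le12\ell=\delta\bar W$. Lemma 2.1(b) gives

$$-(\delta\bar W-1)\mathbf e\preceq Y\preceq M\mathbf e.\tag{5.1}$$

Thus $\sum_{j\le k}u_jq(s_j)=(Y-Y_0)/\bar W\succeq-\delta\mathbf e$. Inserting the definition of $q$ and using $\sum_j u_j=W/\bar W\le1$ proves the inequalities.

If $\lambda\ge\mathrm{Opt}$, an optimal point $x^*$ has $q(x^*)\succeq\delta\mathbf e$. Then $U(y)\ge\delta\langle y,\mathbf e\rangle$ on $\mathsf C^*$, so **low** is never reported. ∎

#### 5.1.2 Proof of Proposition 3.2

The *free process* performs the flights and bounces of Algorithm 1, always with the full chord length and without any stopping rule. It is killed if a chord is infinite. Algorithm 1 agrees with it until termination. The rate is bounded, so almost surely there are finitely many bounces in any bounded time.

**Lemma 5.1.** *Suppose the initial law of the free process is at most $Ae^{-U(y)}\,dy\,dY$. Then its law at any time $t$, restricted to survival, satisfies the same bound.*

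*Proof.* Extend $q_y$ to a Borel selection of $\partial U$ on the whole space.

We first consider a single bounce. Fix $q$ and let $J(Y)=Y+w(Y,q)q$. For every Borel function $\Phi\ge0$,

$$\int_{\{w(Y,q)<\infty\}}\Phi(J(Y))\,\langle z(Y),q\rangle_+\,dY\le\int\Phi(Y)\,\langle z(Y),q\rangle_-\,dY.\tag{5.2}$$

To see this, restrict $\psi$ to a line with direction $q$. It is convex there, with derivative $-\langle z,q\rangle$. The map $J$ sends a point of the strictly decreasing branch to the point of the strictly increasing branch with the same value. Use this value as the integration variable on both sides. The integrands then agree, and the range on the left is contained in the range on the right. Fubini's theorem gives (5.2).

Let $\pi_t^n$ be the law at time $t$ restricted to survival with at most $n$ bounces, and put $\pi_t^{-1}=0$. We prove the bound for $\pi^n_t$ by induction on $n$, for all $t$ at once. For a Borel function $\Phi(y,Y)\ge0$, set

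$$T_u\Phi(y,Y)=\Phi(y+uz(Y),Y)\exp\Big(-\int_0^ur(y+vz(Y),Y)\,dv\Big).$$

Splitting a trajectory at its last bounce gives

$$\int\Phi\,d\pi_t^{n+1}=\int T_t\Phi\,d\pi_0+\int_0^t\!\!\int r(y,Y)\,T_u\Phi(y,J_y(Y))\,d\pi^n_{t-u}\,du.$$

Here $\pi_0$ is the initial law, $J_y$ is the map $J$ for $q=q_y$, and infinite chords contribute zero.

Insert the assumed bounds on $\pi_0$ and $\pi^n_{t-u}$, apply (5.2) for each $y$, and translate $y$ along $z(Y)$ for each $Y$. To write the result, put $\varphi(u)=U(y-uz(Y))$. For almost every $u$ we have $\varphi'(u)=-\langle z(Y),q_{y-uz(Y)}\rangle$. Hence the density of $\pi_t^{n+1}$ at $(y,Y)$ is at most

$$A\Big[e^{-\varphi(t)-\int_0^t(\varphi')_-}+\int_0^t(\varphi'(u))_+\,e^{-\varphi(u)-\int_0^u(\varphi')_-}\,du\Big].$$

Let $G(u)=\int_0^u(\varphi')_+$. Then $\varphi(u)+\int_0^u(\varphi')_-=U(y)+G(u)$, so the last display equals

$$Ae^{-U(y)}\Big[e^{-G(t)}+\int_0^tG'(u)e^{-G(u)}du\Big]=Ae^{-U(y)}.$$

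This completes the induction. Now let $n\to\infty$. ∎

Let $\tau$ be the termination time of Algorithm 1, $N$ its number of bounces, and $r_t$ the rate at time $t$. Put

$$Q=5\vartheta R^2\bar W,\qquad L=\log(6\vartheta^2RMD/\delta).$$

**Lemma 5.2.** $\mathbb E\int_0^\tau r_t^2\,dt\le Q$.

*Proof.* Consider a bounce at rate $r\in(0,R]$. Apply Lemma 2.1(c) with $p=R$, so that $\sigma\le2R$, and with $w=r/(4\vartheta R^2)$. It gives $\psi(Y+wq_y)\le\psi(Y)$. The chord length is therefore at least $r/(4\vartheta R^2)$.

Every bounce except a terminal one uses its full chord, and these chords sum to at most $\bar W$. So the rates at the bounces sum to at most $4\vartheta R^2\bar W+R\le Q$. Bounces have intensity $r_t$, so the expectation of this sum is $\mathbb E\int_0^\tau r_t^2\,dt$. ∎

**Lemma 5.3.** $\Pi:=\mathbb E\lceil\delta\tau\rceil=O(\min\{DL,\ Q/\delta\})$.

*Proof.* Suppose $\tau>k/\delta$ for an integer $k\ge1$. Then the $k$-th checkpoint was passed. At that time, by (3.1), (5.1) and (2.1),

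$$U(y)\ge k,\qquad\|y\|^*_{\mathbf e}\le1+k/\delta,\qquad\|Y\|_{\mathbf e}\le\|Y+M\mathbf e\|_{\mathbf e}+M\|\mathbf e\|_{\mathbf e}\le3\vartheta M.$$

Let $V$ be the product of the volumes of the unit balls of $\|\cdot\|_{\mathbf e}$ and $\|\cdot\|_{\mathbf e}^*$. By (3.1), Lemma 5.1 applies with $A=e^2(\vartheta R)^D/V$. Therefore

$$\mathbb P(\tau>k/\delta)\le e^{2-k}\big[3\vartheta^2RM(1+k/\delta)\big]^D\le e^{2-k/2+DL},$$

where we used $\log(1+k/\delta)\le\log(2D/\delta)+k/(2D)$. Bounding the first $O(DL)$ probabilities by one and summing the rest gives $\Pi=O(DL)$. In particular, $\tau$ is almost surely finite.

For the second bound, take $k=\lceil\delta\tau\rceil-1$. The derivative of $U(y_t)$ is at most $r_t$ almost everywhere. If $k\ge1$, then

$$k\le U(y_{k/\delta})\le2+\int_0^{k/\delta}r_t\,dt\le2+\Big(\frac k\delta\int_0^\tau r_t^2\,dt\Big)^{1/2}.$$

Hence $k\le4+\frac4\delta\int_0^\tau r_t^2\,dt$, and Lemma 5.2 gives $\Pi\le5+4Q/\delta$. ∎

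**Lemma 5.4.** *Conditionally on the past, a flight makes $O(\ell)$ expected LMO calls.*

*Proof.* The length $h$ is halved only if $h>1/R$, so it takes $O(\ell)$ values. Each pass makes at most two calls. A pass that does not halve $h$ advances $u$ by $h$ with probability at least $1/e$. At the initial value of $h$, one such advance ends the flight.

Any later value $h$ is entered at a position $u_0$ with $r(u_0+2h)>1/(2h)$. After two full advances, all subsequent rates exceed $1/(2h)$. From then on, a pass that does not halve $h$ ends the flight with probability at least $(1-e^{-1/2})/2$. Each value of $h$ thus accounts for $O(1)$ expected passes. ∎

By the Cauchy–Schwarz inequality and Lemma 5.2,

$$\mathbb EN=\mathbb E\int_0^\tau r_t\,dt\le\sqrt{Q\,\mathbb E\tau}\le\sqrt{\Pi Q/\delta}.$$

There are at most $N+\lceil\delta\tau\rceil$ flights. By Lemma 5.3 their expected number is $O(\min\{Q/\delta,\sqrt{DLQ/\delta}\})$. Each costs $O(\ell)$ expected calls, including a possible checkpoint. Since $Q/\delta=240\vartheta\rho^2\ell/\delta^2$ and $\ell,L=O(\log(2\nu d\rho/\delta))$, Proposition 3.2 follows. ∎

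### 5.2 Analysis of the outer loop and proof of Theorem 3.3

The intervals $[b_i,b_i+\Delta_i]$ are nested, so $g(x^0)-\Omega\le\lambda_i\le g(x^0)$. We show that they contain $\mathrm{Opt}$ for $i\le I$. This holds for $i=0$.

Let $i<I$. After **low** we have $\mathrm{Opt}>\lambda_i>b_{i+1}$, and the upper endpoint is unchanged. After **complete**, Proposition 3.1 shows that $(2\delta_ix^0+\sum_ju_js_j)/(1+2\delta_i)$ is feasible. Its value is at most $\lambda_i+4\delta_i\Omega=b_{i+1}+\Delta_{i+1}$. This proves the claim.

Consequently $\lambda_i-\mathrm{Opt}\le16\delta_i\Omega$ for all $i$. Also $\lambda_I\ge\mathrm{Opt}$, so the last run is complete.

At every moment, $\mu x$ equals $x^0$ plus the sum of $\kappa_ius$ over all pairs emitted so far. Since $\sum_i\kappa_i\delta_i\le1/4$, Proposition 3.1 and convexity of $g$ give

$$\mu\,\mathcal P(x)\succeq\tfrac12\mathcal P(x^0),\qquad\mu\,(g(x)-\mathrm{Opt})\le\Omega+18\Omega\sum_i\kappa_i\delta_i\le6\Omega.$$

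The first inequality is strict feasibility. At termination, $\mu\ge\kappa_I=2\Omega/\Delta_I$, so the error is at most $3\Delta_I\le\varepsilon$.

Finally, $\delta_I\ge\varepsilon/(64\Omega)$ and the $\delta_i$ decrease geometrically. Summing the bounds of Proposition 3.2 gives the stated number of calls. ∎

### 5.3 Proof of Theorem 4.1

Suppose $A_1,\dots,A_J\in\mathsf K$ have mean $\bar A\in\operatorname{int}\mathsf K$. Let $\mathsf X$ be the standard simplex with vertices $v_0=x^0,v_1,\dots,v_J$. Define linear maps by

$$g(v_0)=\Omega,\quad\mathcal P(v_0)=\bar A,\qquad g(v_j)=0,\quad\mathcal P(v_j)=\rho(\bar A-A_j)\quad(j\ge1).$$

Then (1.2) holds. The barycenter of $v_1,\dots,v_J$ is feasible, so $\mathrm{Opt}=0$.

Consider a feasible walk of $N$ steps that ends at an $\varepsilon$-solution. Put $s^0=v_0$, $\alpha_0=1$ and $w_i=\alpha_i\prod_{l>i}(1-\alpha_l)$. Each partial sum $\sum_{i\le t}w_is^i$ is a nonnegative multiple of $x^t$, so its image under $\mathcal P$ lies in $\mathsf K$. The total weight on $v_0$ is at most $\varepsilon/\Omega$. Writing $s^i=v_{j(i)}$, we obtain

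$$Z_t:=\sum_{i\le t,\ j(i)\ne0}w_i(A_{j(i)}-\bar A)\preceq\eta\bar A\qquad\text{for all }t.\tag{5.3}$$

A *window* is a set of consecutive steps. Its weight $W$ is the sum of its $w_i$ with $j(i)\ne0$, and its increment is the corresponding difference $Z_{t'}-Z_t$. The whole walk has weight at least $1/2$. If every window of at most $m$ steps has weight at most $\beta\le1/4$, then $\lceil N/m\rceil\beta\ge1/2$, and so

$$N\ge m/(4\beta).\tag{5.4}$$

**Case (i).** Fix $p\le n$. For $i\le k$ and $j\le p$, let $A_{ij}$ equal $k(1,e_j/2)$ in block $i$ and zero elsewhere. Every block of $\bar A$ equals $(1,\frac1{2p}\sum_{j\le p}e_j)$.

Let $|Z|$ denote the sum, over blocks, of the Euclidean norms of the vector parts. The scalar parts of $Z_t$ sum to zero, so (5.3) gives $|\eta\bar A-Z_t|\le\eta k$. Hence every increment has $|Z_{t'}-Z_t|\le2\eta k$.

A window of at most $m=\lfloor kp/2\rfloor$ steps omits at least $kp/2$ pairs $(i,j)$. For each omitted pair, the corresponding entry of its increment is $-W/(2p)$. By Cauchy–Schwarz, $|Z_{t'}-Z_t|\ge kW/(4\sqrt p)$. Thus $W\le\beta:=8\eta\sqrt p$.

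Take $p=\min\{n,\lfloor(32\eta)^{-2}\rfloor\}$. For small $\eta_0$ we have $kp\ge2$, and (5.4) gives $N\ge k\sqrt p/(96\eta)$. Since $\nu=2k$ and $d=k(n+1)$, this is at least $c\Lambda$.

**Case (ii).** Write $\|\cdot\|_1$ for the trace norm. We claim that there is an absolute $\gamma>0$ such that, for every $p$, some $H\in\{\pm1\}^{p\times p}$ satisfies

$$B\text{ agrees with }H\text{ in at least }3p^2/4\text{ entries}\ \Longrightarrow\ \|B\|_1>\gamma p^{3/2}.\tag{5.5}$$

Let $H$ be uniformly random, and let $\chi$ denote truncation to $[-1,1]$. The contraction principle [17, Theorem 4.12] and the bound $\mathbb E\|H\|_{\rm op}=O(\sqrt p)$ [18, Section 4.4] give

$$\mathbb E\sup_{\|B\|_1\le\gamma p^{3/2}}\sum_{i,j}H_{ij}\chi(B_{ij})\le2\gamma p^{3/2}\,\mathbb E\|H\|_{\rm op}<p^2/2$$

for small $\gamma$. Agreement in $3p^2/4$ entries makes the sum at least $p^2/2$, which proves the claim.

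Fix $3\le p\le n/2$, and use $k=\lfloor n/(2p)\rfloor\ge n/(4p)$ diagonal blocks of order $2p$. For $l\le k$ and $i,j\le p$, let $A_{lij}$ have $l$-th block

$$kp\begin{pmatrix}e_ie_i^\top&\frac12H_{ij}e_ie_j^\top\\[2pt] \frac12H_{ij}e_je_i^\top&e_je_j^\top\end{pmatrix}\succeq0.$$

Its other blocks are zero, and it is the identity on the remaining $n-2kp$ coordinates. All these matrices have trace $n$. Each block of $\bar A$ has identity diagonal corners and upper right corner $H/(2p)$, so $\bar A\succ0$.

By (5.3), $\eta\bar A-Z_t$ is positive semidefinite with trace $\eta n$. Hence every increment has trace norm at most $2\eta n$.

In a window of at most $m=\lfloor kp^2/8\rfloor$ steps, at least $k/2$ blocks are used at most $p^2/4$ times. In each such block, the upper right corner of the increment agrees with $-WH/(2p)$ in at least $3p^2/4$ entries. The trace norm is additive over diagonal blocks and does not increase on passing to a submatrix. So (5.5) gives

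$$2\eta n\ge\frac k2\cdot\frac{\gamma W\sqrt p}2,\qquad\text{whence}\qquad W\le\beta:=\frac{32\eta\sqrt p}\gamma.$$

Take $p=\min\{\lfloor n/2\rfloor,\lfloor(\gamma/(128\eta))^2\rfloor\}$, which is at least $3$ for small $\eta_0$. Then $m\ge np/64$, and (5.4) gives $N\ge\gamma n\sqrt p/(2^{13}\eta)$. Since $\sqrt{\nu d}\le n^{3/2}$, this is at least $c\Lambda$. ∎

## 6 Conclusions

Feasible conditional gradient steps cannot match the logarithmic dependence on accuracy of cutting-plane methods. They do achieve order $1/\varepsilon$, and the optimal coefficient is $\sqrt{\nu d}$.

Our analysis assumes an exact oracle and exact scalar root finding, and we have not tested the method numerically. The lower bound concerns the update (1.1) and does not cover away steps. We do not know whether a deterministic method with the same memory can attain $\tilde O(\Lambda)$ calls.

## A Proof of Theorem 4.2

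The universal barrier has parameter $O(d)$ [15, Section 2.5]. Using it when its parameter is smaller than $\nu$, we may assume $\nu=O(d)$. Work in $\mathsf K\times\mathbb R^2_+$, with $\vartheta=\nu+2$ and $\mathbf e=(\mathcal P(x^0),1,1)$. Put $J=\max\{d,\nu\}+2$ and $\Gamma=\sqrt{J/\vartheta}$.

**Reduction.** Let $x^*$ be optimal. By Carathéodory's theorem there are extreme points $s_1,\dots,s_J$ of $\mathsf X$ and a probability vector $p$ with $\sum_jp_j(\mathcal P(s_j),g(s_j))=(\mathcal P(x^*),\mathrm{Opt})$. Define

$$q_j=\Big(\mathcal P(s_j),\frac{\mathrm{Opt}-g(s_j)}\Omega,0\Big),\qquad\bar q=\sum_jp_jq_j\succeq0,\qquad v_j=\frac{p_j(q_j-\bar q)}\rho.$$

Then $\sum_jv_j=0$ and $v_j\preceq p_j\mathbf e$. Write $V\xi=\sum_j\xi_jv_j$. If $\xi\ge0$ and $V\xi\succeq-7\mathbf e$, then

$$x=\frac{7\rho x^0+\sum_j\xi_jp_js_j}{7\rho+\langle p,\xi\rangle}$$

is feasible and has error at most $14\rho\Omega/\langle p,\xi\rangle$. Raising one coordinate of $\xi$ is one step of a walk. It therefore suffices to start from $\xi=0$ and reach $\langle p,\xi\rangle\ge14/\eta$ by such steps, while keeping $V\xi\succeq-7\mathbf e$.

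**Potentials.** Let $\Psi(Y)=\psi(Y)+\psi(-Y)-2$. This function is convex and even, and vanishes at zero, so it is nonnegative. It is invariant under adding multiples of $\mathbf e$.

With $b=a(Y)+a(-Y)$, convexity of $F$ gives $\Psi(Y)\ge b-2\log(b/2)-2$. Hence $\Psi(Y)\le2$ implies $b\le7$. The last coordinate of $V\xi$ is zero, so $a(\pm V\xi)>0$. Consequently $\Psi(V\xi)\le2$ implies $V\xi\succeq-7\mathbf e$.

Let $\tilde\Psi$ and $\tilde z$ be the same objects for $\mathbb R^J_+$, with the logarithmic barrier and the all-ones vector. Then $\tilde\Psi(\xi/\Gamma)\le2$ implies $\max_j\xi_j-\min_j\xi_j\le7\Gamma$.

At the current $\xi$, put

$$\sigma_j=\frac1J+\sum_\pm\big(2p_j-\langle z(\pm V\xi),v_j\rangle\big)+\sum_\pm\tilde z_j(\pm\xi/\Gamma).$$

Then $\sum_j\sigma_j=7$ and $\sigma_j\ge\max\{p_j,1/J\}$. Suppose $\xi_j$ is raised by $h/\sigma_j$. By Lemma 2.1(c):

- $\Psi(V\xi)$ exceeds its linearization by at most $\vartheta h^2$, provided $\vartheta h\le1/2$.
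- $\tilde\Psi(\xi/\Gamma)$ exceeds its linearization by at most $Jh^2/\Gamma^2$, provided $Jh/\Gamma\le1/2$. Here the lemma is applied to $-e_j\preceq0$.

**The case $d\le\nu/\eta^2$.** Let $\Phi(\xi)=\Psi(V\xi)+\tilde\Psi(\xi/\Gamma)$ and $G=\nabla\Phi(\xi)$. Since $\Phi$ is invariant under adding the all-ones vector, $\sum_jG_j=0$. Take $h=\gamma\Gamma/J$ with $\gamma=1/196$. The linearization error is then at most $2\gamma^2/J=\gamma/(98J)$.

If $1\le\Phi\le2$, convexity gives $1\le\langle G,\xi\rangle\le7\Gamma\sum_j(G_j)_-$. So some $j$ has $G_j/\sigma_j\le-1/(49\Gamma)$. Raising this coordinate lowers $\Phi$ by at least $\gamma/(98J)$.

If $\Phi<1$, averaging gives a $j$ with $\big(G_j-\frac1{7J\Gamma}\big)/\sigma_j\le-1/(49\Gamma)$. Raising this coordinate lowers $\Phi-\frac1{7J\Gamma}\sum_i\xi_i$ by at least $\gamma/(98J)$. It increases $\Phi$ by less than one, because $h/\sigma_j\le\gamma\Gamma$.

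Thus $\Phi\le2$ throughout, and $\Phi-\frac1{7J\Gamma}\sum_i\xi_i$ falls by at least $\gamma/(98J)$ at every step. Since $\Phi\ge0$, after $N$ steps

$$\langle p,\xi\rangle\ge\min_j\xi_j\ge\frac{\gamma N\Gamma}{14J}-7\Gamma.$$

So $N=O(\sqrt{\vartheta J}/\eta+J)=O(\Lambda)$ steps suffice.

**The case $d>\nu/\eta^2$.** Now let $\Phi(\xi)=\Psi(V\xi)$, $G=\nabla\Phi(\xi)$, $\eta'=\eta/14$ and $h=\eta'/(14\vartheta)$. By averaging, some $j$ has $(G_j-\eta'p_j)/\sigma_j\le-\eta'/7$. Raising this coordinate lowers $\Phi-\eta'\langle p,\xi\rangle$ by at least $\eta'^2/(196\vartheta)$, and increases $\eta'\langle p,\xi\rangle$ by at most one.

Stop when $\eta'\langle p,\xi\rangle$ first reaches one. Up to and including that step, $0\le\Phi\le\eta'\langle p,\xi\rangle\le2$. The walk is therefore feasible and has $O(\vartheta/\eta^2)=O(\Lambda)$ steps. ∎
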